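\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathcal{S}}

\title{Noisy neural collapse to the orthoplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a classifier for $n$ classes receives unit-norm features in $\mathbb{R}^d$ only after Gaussian noise has been added.
Which features minimize the cross-entropy loss?
For $n\leq d+1$, convexity leads to the regular simplex, but for larger $n$, the problem is no longer convex.
We solve it for $n=2d$ in all sufficiently high dimensions and at every noise level: the features collapse to the vertices of an orthoplex, and the best classifier is the self-dual softmax.
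Equivalently, the biorthogonal signal set is the unique maximizer of mutual information among $2d$ equally likely, equal-energy signals in $\mathbb{R}^d$, at every signal-to-noise ratio.
In the finitely many remaining dimensions, we prove the same for all sufficiently small and all sufficiently large noise levels.
The proofs combine Gaussian interpolation with a stable form of the linear programming bound.
\end{abstract}

\section{Introduction}

A neural network classifier first maps its input to a feature vector in $\mathbb{R}^d$, and then converts this vector into a probability distribution on $n$ classes.
Papyan, Han, and Donoho~\cite{PHD} observed that late in training, the features of each class shrink to a single point, these points form a regular simplex, and the last-layer weights align with them.
This is \textit{neural collapse}.
It is usually analyzed in the \textit{unconstrained features model}~\cite{MPP}, where the features $H=\{h_{k,i}\}_{k\in[n],i\in[m]}$ of the $m$ training examples in each class are free variables.

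A simplex only fits when $n\leq d+1$.
For more classes, Lu and Steinerberger~\cite{LS} treated the limit $n\to\infty$, and Jiang et al.~\cite{Jiang} treated the limit of zero softmax temperature.
Alcala et al.~\cite{Alcala} then identified the zero-temperature optimizers in the \textit{orthoplex regime} $d+2\leq n\leq 2d$, and compared them with one another at positive temperature.
They asked about the global minimizers at positive temperature, and about extensions of universal optimality~\cite{CK} to this setting.

We pursue these questions in the model that Papyan, Han, and Donoho used to explain why the simplex is desirable: the features are codewords, and the classifier must decode them through Gaussian noise.
Fix $\tau>0$ and let $\xi$ be a standard Gaussian vector in $\mathbb{R}^d$.
A \textbf{classifier} is any measurable map $\varphi$ from $\mathbb{R}^d$ to probability distributions on $[n]$.
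The problem is
\[
\begin{aligned}
&\text{minimize}
&&\mathcal{L}^{(\tau)}(\varphi,H):=\frac{1}{mn}\sum_{k=1}^n\sum_{i=1}^m\E\big[-\log\varphi_k(h_{k,i}+\sqrt{\tau}\,\xi)\big]\\
&\text{subject to}
&&\|h_{k,i}\|=1\quad\text{for all }k\in[n],\ i\in[m].
\end{aligned}
\]
When class $k$ sits at a single unit vector $x_k$, the best classifier is the softmax of the logits $\langle x_k,y\rangle/\tau$, so we call $\tau$ the \textbf{temperature}.
The resulting loss is the \textbf{equivocation} of $X=\{x_k\}_{k\in[n]}$:
\[
\Ent(X):=\log n-I(K;Y),
\qquad
Y:=x_K+\sqrt{\tau}\,\xi,
\]
where $K$ is uniform on $[n]$ and $I$ denotes mutual information.
Minimizing $\Ent$ is the classical problem of designing an equal-energy signal set for the Gaussian channel.

For $n\leq d+1$, signal design is well understood.
Mutual information is concave in the Gram matrix (see~\cite{PP,RPD}), and so the optimality of the simplex follows by averaging over relabelings.
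The analogous statement for error probability is the weak simplex conjecture, recently proved by Mulgund~\cite{Mul1} and strengthened in~\cite{Mul2,JLTW}.
For $n>d+1$, the Gram matrix faces a rank constraint, which averaging destroys.
Linear programming bounds do not apply directly either, since $\Ent$ is not a sum over pairs of points.

For $n=2d$, the natural candidate is an \textbf{orthoplex}, meaning an orthonormal basis together with its negatives, listed in any order.
It is known to minimize a wide class of pair energies~\cite{KY,CK}.
The closest result to ours is due to Zlatanov~\cite{Zlatanov}, who deduced from this that its error probability is within a factor $1+o(1)$ of optimal as $\tau\to0$.

Our main result is that in high dimensions, the orthoplex is the exact and unique minimizer of equivocation at every temperature.
Section~\ref{sec.main} states this result and derives neural collapse from it.
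Section~\ref{sec.replicas} expresses the derivatives of $\Ent$ in terms of samples from the posterior.
Section~\ref{sec.high} contains the main argument: in high dimensions, the second derivative of $\Ent$ behaves like that of a pair energy, with an error that is small uniformly in the temperature.
Section~\ref{sec.extreme} treats extreme temperatures in every dimension, and Section~\ref{sec.discussion} describes what remains open.

\section{Collapse to the orthoplex}
\label{sec.main}

\begin{theorem}
\label{thm.main}
There are absolute constants $d_0$ and $0<\tau_-<\tau_+<\infty$ with the following property.
Let $d\geq2$, $n=2d$, and $\tau>0$, and assume that
\[
d\geq d_0\qquad\text{or}\qquad\tau\notin[\tau_-,\tau_+].
\]
Then the minimizers of $\Ent(X)$ over all $n$-point configurations $X$ in $S^{d-1}$ are exactly the orthoplexes.
\end{theorem}

We stress that $d_0$ does not depend on $\tau$.
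Theorem~\ref{thm.main} is obtained by combining Theorem~\ref{thm.high} below with Theorem~\ref{thm.extreme} for each $d<d_0$.
It implies within-class collapse and self duality, without assuming that the classifier is linear.

\begin{theorem}
\label{thm.collapse}
Under the hypotheses of Theorem~\ref{thm.main}, a pair $(\varphi,H)$ minimizes $\mathcal{L}^{(\tau)}$ if and only if there is an orthoplex $\{x_k\}_{k\in[n]}$ such that $h_{k,i}=x_k$ for all $k$ and $i$, and
\[
\varphi_k(y)=\frac{\exp(\langle x_k,y\rangle/\tau)}{\sum_j\exp(\langle x_j,y\rangle/\tau)}
\qquad\text{for almost every }y.
\]
\end{theorem}

\begin{proof}
For each $i\in[m]$, put $X_i:=\{h_{k,i}\}_{k\in[n]}$, let $Y_i$ be the corresponding channel output, and let $p^{(i)}(y)$ be the posterior distribution of the class given $Y_i=y$.
Then
\[
\mathcal{L}^{(\tau)}(\varphi,H)
=\frac1m\sum_{i=1}^m\Big(\Ent(X_i)+\E\,D_{\mathrm{KL}}\big(p^{(i)}(Y_i)\,\big\|\,\varphi(Y_i)\big)\Big).
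\]
By Theorem~\ref{thm.main}, this is at least the equivocation of an orthoplex.
Equality holds exactly when every $X_i$ is an orthoplex and $\varphi=p^{(i)}$ almost everywhere.
In that case, $\tau\log(\varphi_k(y)/\varphi_j(y))=\langle h_{k,i}-h_{j,i},y\rangle$, so the differences $h_{k,i}-h_{j,i}$ do not depend on $i$.
Since each $X_i$ sums to zero, all of the $X_i$ coincide.
\end{proof}

\section{Convexity from posterior samples}
\label{sec.replicas}

Put $\beta:=1/\tau$.
Given a positive semidefinite $n\times n$ matrix $G=(g_{ij})$, draw $Z\sim N(0,\beta G)$ and define
\[
\ell_j:=e^{Z_j-\beta g_{jj}/2},
\qquad
L:=\sum_j\ell_j,
\qquad
p_j:=\frac{\ell_j}{L}.
\]
If $G$ is the Gram matrix of $X$, then $\ell_j$ is the likelihood ratio of class $j$ against pure noise, $L/n$ is the likelihood ratio of $Y$, and $p$ is the posterior.
Thus, the equivocation is a function of $G$:
\[
\Ent(G)=\frac1n\sum_j\E\Big[\ell_j\log\frac{L}{\ell_j}\Big]=\frac1n\E[L\log L]-\frac{\beta}{2n}\operatorname{tr}G.
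\]
Let $K_1,K_2,\ldots$ be drawn independently from the posterior given a common output $Y$.
This sequence is exchangeable, and $(K_1,\ldots,K_r)$ equals $\ii=(i_1,\ldots,i_r)$ with probability
\[
\pi(\ii):=\frac1n\E[L\,p_{i_1}\cdots p_{i_r}].
\]
We write $\EE$ for expectation over this sequence, and given a matrix $\Delta$, we put $\Delta^{u,v}:=\Delta_{K_uK_v}$.

The first lemma is standard.
It is Gaussian interpolation in the form used by Kahane~\cite{Kahane} and in the theory of spin glasses~\cite{Talagrand}, and part~(b) restates the known gradient and Hessian of mutual information~\cite{PP,RPD}.

\begin{lemma}
\label{lem.derivatives}
Suppose $G_\theta=G_0+\theta\Delta$ is positive semidefinite for $\theta\in[0,1]$, and let primes denote derivatives in $\theta$.
\begin{itemize}
\item[(a)]
For every $\ii\in[n]^r$,
\[
(\log\pi(\ii))'
=\beta\,\EE\bigg[\sum_{u<v\leq r}\Delta^{u,v}-(r-1)\sum_{u\leq r}\Delta^{u,r+1}+\binom r2\Delta^{r+1,r+2}\,\bigg|\,(K_1,\ldots,K_r)=\ii\bigg].
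\]
In particular, $|(\log\pi(\ii))'|\leq2r(r-1)\beta\max_{j,k}|\Delta_{jk}|$.
\item[(b)]
We have $\Ent'=\frac\beta2(\EE\Delta^{1,2}-\frac1n\operatorname{tr}\Delta)$ and
\[
\Ent''=\frac{\beta^2}{2}\EE\big[(\Delta^{1,2})^2-2\Delta^{1,2}\Delta^{1,3}+\Delta^{1,2}\Delta^{3,4}\big]
=\frac{\beta^2}{8}\EE\big(\Delta^{1,2}-\Delta^{2,3}+\Delta^{3,4}-\Delta^{4,1}\big)^2\geq0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\[
(\E F(\ell))'=\frac\beta2\sum_{j,k}\Delta_{jk}\,\E[\ell_j\ell_k\,\partial_j\partial_kF(\ell)]
\]
whenever $F$ is smooth and it and its derivatives grow at most exponentially in $Z$.
Take $F=\ell_{i_1}\cdots\ell_{i_r}L^{1-r}$, and let $\nu_j$ be the multiplicity of $j$ in $\ii$.
Then
\[
\frac{\ell_j\ell_k\,\partial_j\partial_kF}{F}
=\nu_j\nu_k-\delta_{jk}\nu_j-(r-1)(\nu_jp_k+\nu_kp_j)+r(r-1)p_jp_k,
\]
which gives~(a).
Taking $F=L\log L$ gives $\Ent'$.
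We differentiate once more using (a) with $r=2$, and both expressions for $\Ent''$ follow by exchangeability.
\end{proof}

The second derivative is small if the posterior is nearly a point mass.
The next lemma rules this out where it matters: when two classes are confused, their posterior weights are often comparable.
Write $\E_{ij}F:=\E[Lp_ip_jF]/\E[Lp_ip_j]$, so that, for example, $\E_{ij}p_k=\pi(i,j,k)/\pi(i,j)$.

\begin{lemma}
\label{lem.balance}
If $G$ has unit diagonal and $g_{ij}<1$, then
\[
\E_{ij}(p_i-p_j)^2\leq\frac12+\frac{1}{1-g_{ij}}\sum_{k\notin\{i,j\}}|g_{ik}-g_{jk}|\,\frac{\pi(i,j,k)}{\pi(i,j)}.
\]
\end{lemma}

\begin{proof}
Put $\gamma_k:=g_{ik}-g_{jk}$, and note that $\gamma_i=-\gamma_j=1-g_{ij}$.
The function $F:=\ell_i\ell_j(\ell_i-\ell_j)/L^2$ has the same sign as $Z_i-Z_j$, so integration by parts gives
\begin{align*}
0\leq\frac1\beta\E[(Z_i-Z_j)F]
&=\sum_k\gamma_k\,\E\frac{\partial F}{\partial Z_k}\\
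&=\E\bigg[Lp_ip_j\bigg(\gamma_i\big(p_i+p_j-2(p_i-p_j)^2\big)-2(p_i-p_j)\sum_{k\notin\{i,j\}}\gamma_kp_k\bigg)\bigg].
\end{align*}
Now use $p_i+p_j\leq1$ and $|p_i-p_j|\leq1$.
\end{proof}

From here on, $n=2d$ with $d\geq2$.
A \textbf{p}\textbf{airing} is an involution $i\mapsto i'$ of $[n]$ without fixed points, and we call $(i,j)$ \textbf{generic} if $j\notin\{i,i'\}$.
Each pairing determines the Gram matrix $G_*$ of an orthoplex, with entries $1$ at $(i,i)$, $-1$ at $(i,i')$, and $0$ at generic pairs.
Let $\pi_*$ denote the corresponding $\pi$.
By symmetry, $\pi_*(i,j)$ has a common value $c$ at generic pairs, and $\pi_*(i,i')$ has a common value $c'$.

\begin{lemma}
\label{lem.orthoplex}
We have $c'\leq c$.
Moreover, if $n\geq4r$ and $k$ does not appear in $\ii\in[n]^r$, then $\pi_*(\ii,k)\leq\frac2n\pi_*(\ii)$.
\end{lemma}

\begin{proof}
Here $Z_{k'}=-Z_k$.
Changing the signs of $Z_k$ and $Z_{k'}$ preserves both the law of $Z$ and
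\[
L=e^{-\beta/2}\sum_j\cosh Z_j\geq ne^{-\beta/2}.
\]
Averaging over signs gives $nc=e^{-\beta}\E[\cosh Z_i\cosh Z_j/L]\geq e^{-\beta}\E[1/L]=nc'$.

Next, at least $n-2r\geq n/2$ indices $k$ have neither $k$ nor $k'$ in $\ii$.
They share the same value of $\pi_*(\ii,k)$, which proves the claim for them.
Otherwise, $k'$ appears $\nu\geq1$ times in $\ii$.
After averaging over the sign of $Z_k$, the integrand of $\pi_*(\ii,k)$ equals that of $\pi_*(\ii)$ multiplied by
\[
\frac{e^{-\beta/2}}{L}\cdot\frac{\cosh((\nu-1)Z_k)}{\cosh(\nu Z_k)}\leq\frac1n.
\qedhere
\]
\end{proof}

Call $G$ a \textbf{competitor} if it is the Gram matrix of $n$ unit vectors in $\mathbb{R}^d$ and $\Ent(G)\leq\Ent(G_*)$.
We must show that every competitor equals $G_*$ for some pairing.
Given a Gram matrix $G$ of unit vectors and a pairing, put
\[
\Delta:=G-G_*,\qquad G_\theta:=G_*+\theta\Delta,
\]
and write $\pi_\theta$ and $\Ent(\theta)$ for the quantities at $G_\theta$.
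Then $\Delta$ has zero diagonal, $|\Delta_{ij}|\leq2$, and $\Delta\one=G\one$.
We track four nonnegative quantities:
\[
s:=\sum_{i,j}g_{ij},\qquad
a:=\sum_i(1+g_{ii'}),\qquad
q:=\sum_{(i,j)\text{ generic}}g_{ij}^2,\qquad
\Lambda:=\sum_{i\neq j}g_{ij}^2(1+g_{ij}).
\]
Lemma~\ref{lem.derivatives}(b) gives
\begin{equation}
\label{eq.taylor}
\Ent(G)-\Ent(G_*)=\Ent'(0)+\int_0^1(1-\theta)\Ent''(\theta)\,d\theta,
\qquad
\Ent'(0)=\frac\beta2\big(cs-(c-c')a\big).
\end{equation}
The only negative term is the one involving $a$.
To offset it, we use the rank constraint through the Welch bound~\cite{Welch}:
\begin{equation}
\label{eq.welch}
\|G\|_F^2\geq\frac{(\operatorname{tr}G)^2}{d}=2n,
\qquad\text{that is,}\qquad
\sum_{i\neq j}g_{ij}^2\geq n.
\end{equation}

\section{In high dimensions, classes interact in pairs}
\label{sec.high}

In this section, we prove the principal case of Theorem~\ref{thm.main}.
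All implied constants here are absolute.

\begin{theorem}
\label{thm.high}
There exists $d_0$ such that for every $d\geq d_0$ and every $\beta>0$, each competitor is the Gram matrix of an orthoplex.
\end{theorem}

The proof takes four lemmas.
The first decides which orthoplex to compare with.

\begin{lemma}
\label{lem.pairing}
Let $G$ be the Gram matrix of $n=2d$ unit vectors in $\mathbb{R}^d$.
Suppose that either $\sum_j|g_{ij}|\leq n/32$ for every $i$, or $g_{ij}\leq1/8$ whenever $i\neq j$.
Then there is a pairing for which
\[
a\leq\tfrac87q,\qquad
\|\Delta\|_F^2\leq3q,\qquad
q\leq324\Lambda,\qquad
\sum_{(i,j)\textup{ generic}}g_{ij}(e^{40g_{ij}}-1)\geq\tfrac54q.
\]
\end{lemma}

\begin{proof}
Let $N_i$ be the number of $k\neq i$ with $g_{ik}>1/8$, and put $N:=\sum_iN_i$.
Let $\Gamma$ be the graph on $[n]$ whose edges are the pairs with $g_{ij}<-3/4$.
If $i$ and $k$ have a common neighbor in $\Gamma$, then $\|x_i+x_k\|>3/2$, and so $g_{ik}>1/8$.

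We first count the edges of $\Gamma$ that meet another edge.
Label such an edge $\{i,j\}$ so that $\deg j\geq\max\{\deg i,2\}$, and charge it to $i$.
Then $N_i\geq\deg j-1\geq\frac12\deg i$, so $i$ is charged at most $2N_i$ times.
Hence there are at most $2N$ such edges.

Now extend the isolated edges of $\Gamma$ to a pairing, and suppose $g_{ii'}>1/8$ for some $i$.
Then the first hypothesis holds, so each row of $G$ has at most $n/4$ entries exceeding $1/8$.
Thus, some $j$ satisfies both $g_{ij}\leq1/8$ and $g_{i'j'}\leq1/8$, and necessarily $j\notin\{i,i'\}$.
Replace $\{i,i'\},\{j,j'\}$ by $\{i,j\},\{i',j'\}$.
This removes at most one edge of $\Gamma$ from the pairing.
After at most $N/2$ replacements, we have $g_{ii'}\leq1/8$ for all $i$.
At that point, all $N$ ordered pairs with $g_{ij}>1/8$ are generic, and at most $2(2N+N/2)=5N$ generic ordered pairs have $g_{ij}<-3/4$.

By \eqref{eq.welch}, we have $q\geq\sum_i(1-g_{ii'}^2)\geq\frac78a$, and hence $\|\Delta\|_F^2\leq q+\frac98a\leq3q$.
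Splitting $q$ according to whether $g_{ij}\geq-3/4$ gives $q\leq4\Lambda+5N$, and $N\leq64\Lambda$.
Finally, $(e^{40g}-1)/g$ increases with $g$ and exceeds $5/4$ at $g=-3/4$.
Therefore,
\[
g(e^{40g}-1)-\tfrac54g^2\geq
\begin{cases}
-5/4&\text{if }-1\leq g<-3/4,\\
0&\text{if }-3/4\leq g\leq1/8,\\
18&\text{if }1/8<g\leq1.
\end{cases}
\]
The sum of the left-hand side over generic pairs is at least $18N-\frac54\cdot5N\geq0$.
\end{proof}

To control interactions among three or four classes, we use a symmetric matrix $M$ with entries in $[0,3]$, along with
\[
\varepsilon:=\max_i\frac1n\sum_jM_{ij},
\qquad
\mu(i_1,\ldots,i_r):=\varepsilon+\sum_{u<v}M_{i_ui_v}.
\]
Unless stated otherwise, $M:=|G_*|+|\Delta|$, with absolute values taken entrywise.
This choice dominates every $|G_\theta|$.
Since the operator norm of $G$ is at most its largest absolute row sum, it also satisfies
\begin{equation}
\label{eq.rowsum}
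\|G\one\|^2\leq\|G\|_{\mathrm{op}}\,s\leq\varepsilon ns.
\end{equation}

\begin{lemma}
\label{lem.sums}
For any symmetric $M$ with entries in $[0,3]$, both
\[
\frac1n\sum_{i,j,k}\mu(i,j,k)|\Delta_{ij}\Delta_{ik}|
\qquad\text{and}\qquad
\frac1{n^2}\sum_{i,j,k,l}\mu(i,j,k,l)|\Delta_{ij}\Delta_{kl}|
\]
are $O(\sqrt\varepsilon\,\|\Delta\|_F^2)$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the term $\varepsilon$ of $\mu$ contributes at most $\varepsilon\|\Delta\|_F^2$.
Each remaining term $M_{xy}$ has an index that is absent from one of the two factors of $\Delta$.
Group $M_{xy}$ with that factor, apply Cauchy--Schwarz, and sum over this index using $\sum_yM_{xy}^2\leq3\varepsilon n$.
The contribution is at most $\sqrt{3\varepsilon}\,\|\Delta\|_F^2$.
\end{proof}

The third lemma says that near the orthoplex, $\Ent$ resembles a pair energy whose potential has slope proportional to $\pi_\theta(i,j)$.
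The logarithm of this slope grows with $g_{ij}$ at rate $\beta\kappa_{ij}$, where
\[
\kappa_{ij}=\kappa_{ij}(\theta):=\E_{ij}\big[(1-p_i)(1-p_j)+p_ip_j\big]\in[0,1].
\]

\begin{lemma}
\label{lem.pairs}
Suppose $n\geq20$ and $0\leq\theta\leq\min\{1/2,200/\beta\}$.
Then for any pairing:
\begin{itemize}
\item[(a)]
$\displaystyle\frac{2}{\beta^2}\Ent''(\theta)=\sum_{i\neq j}\kappa_{ij}\pi_\theta(i,j)\Delta_{ij}^2+c\cdot O\Big(\sqrt\varepsilon\,\|\Delta\|_F^2+\frac{\|G\one\|^2}{n}\Big)$.
\item[(b)]
$\kappa_{ij}\geq\frac14-O(\varepsilon)$ for every generic $(i,j)$.
\item[(c)]
$(\log\pi_\theta(i,j))'=\beta\big(\kappa_{ij}\Delta_{ij}+O(\varepsilon)\big)$ whenever $i\neq j$.
\end{itemize}
When $\theta=0$, parts (a) and (b) also hold with $M=|G_*|$, that is, with $\varepsilon=2/n$.
\end{lemma}

We postpone the proof until after that of Theorem~\ref{thm.high}.
Lemma~\ref{lem.pairs} is only useful when $\varepsilon$ is small, and the last lemma shows that this holds for every competitor.

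\begin{lemma}
\label{lem.spread}
If $n$ exceeds an absolute constant, then at every temperature, each competitor satisfies $\sum_j|g_{ij}|=O(n^{3/4})$ for all $i$.
\end{lemma}

\begin{proof}
Take any pairing, and put $b:=\min\{\beta,1\}$ and $\theta_1:=b/\beta$.
First, $c-c'=O(bc)$.
This is trivial for $\beta\geq1$.
For $\beta\leq1$, applying Lemma~\ref{lem.derivatives}(a) between the zero matrix and $G_*$ shows that both $c$ and $c'$ are $n^{-2}e^{O(\beta)}$.
Since $a\leq2n$, there is an absolute constant $C$ such that
\[
\Ent'(0)\geq\frac{\beta c}{2}(s-Cbn).
\]
Next, apply Lemma~\ref{lem.pairs} with $\theta=0$ and $\varepsilon=2/n$.
We have $\|\Delta\|_F^2\leq q+4n$ and $\|G\one\|^2\leq ns$, so after increasing $C$,
\[
\Ent''(0)\geq\frac{\beta^2c}{2}\Big(\frac q5-Cs-Cn\Big).
\]
For $\theta\leq\theta_1$, Lemma~\ref{lem.derivatives}(a) gives $\pi_\theta\geq e^{-48}\pi_*$ on quadruples.
Since $\Ent''$ is the expectation of a square, it follows that $\Ent''(\theta)\geq e^{-48}\Ent''(0)\geq0$.
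Taking $\eta:=\min\{e^{-48}/2,1/C\}$, we obtain from \eqref{eq.taylor} that
\[
0\geq\Ent'(0)+\eta\theta_1\Ent''(0)
\geq\frac{\beta c}{2}\Big(s-Cbn+\eta b\Big(\frac q5-Cs-Cn\Big)\Big).
\]
The coefficient of $s$ is nonnegative, so $q=O(n)$.
Hence $\|G\|_{\mathrm{op}}\leq\|G\|_F=O(\sqrt n)$.
Finally, $\sum_jg_{ij}^2=(G^2)_{ii}\leq\|G\|_{\mathrm{op}}\,g_{ii}=O(\sqrt n)$, and the claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.high}]
Let $G$ be a competitor, with $n$ large.
By Lemma~\ref{lem.spread}, we may use the pairing from Lemma~\ref{lem.pairing}, and we have $2/n\leq\varepsilon=O(n^{-1/4})$.
It is enough to show that $q=0$, since then $\Delta=0$.

\medskip\noindent
\textbf{Case I:} $\beta\geq5000$.
Put $\theta_0:=200/\beta\leq1/25$.
Fix a generic pair $(i,j)$, so that $\Delta_{ij}=g_{ij}$, and define
\[
t(\theta):=\beta\int_0^\theta\kappa_{ij}.
\]
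Lemma~\ref{lem.pairs}(b) gives $\kappa_{ij}\geq1/5$ on $[0,\theta_0]$, and so $t(\theta_0)\geq40$.
On the same interval, Lemma~\ref{lem.pairs}(c) gives $\pi_\theta(i,j)=c\,e^{t(\theta)g_{ij}+O(\varepsilon)}$.
Changing variables from $\theta$ to $t$, we find
\[
\beta\int_0^{\theta_0}\kappa_{ij}\pi_\theta(i,j)\Delta_{ij}^2\,d\theta
\geq(1-O(\varepsilon))\,c\,g_{ij}^2\int_0^{40}e^{tg_{ij}}\,dt
=(1-O(\varepsilon))\,c\,g_{ij}(e^{40g_{ij}}-1).
\]
Now integrate Lemma~\ref{lem.pairs}(a), discarding the nonnegative terms with $j=i'$.
By Lemma~\ref{lem.pairing} and \eqref{eq.rowsum},
\[
\int_0^{\theta_0}\Ent''(\theta)\,d\theta\geq\frac{\beta c}{2}\Big(\frac54q-O(\sqrt\varepsilon)(q+s)\Big).
\]
Since $\Ent''\geq0$ on $[0,1]$ and $1-\theta\geq24/25$ on $[0,\theta_0]$, equation \eqref{eq.taylor} yields
\[
0\geq\Ent(G)-\Ent(G_*)\geq\frac{\beta c}{2}\Big(s+\Big(\frac65-\frac87\Big)q-O(\sqrt\varepsilon)(q+s)\Big).
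\]
For large $n$, this forces $q=0$.

\medskip\noindent
\textbf{Case II:} $\beta\leq5000$.
Here we compare $\Ent$ with the Gaussian energy $\mathcal{U}(G):=\sum_{i\neq j}e^{\beta g_{ij}}$.
Fix $\theta\in[0,1]$ and $r\in\{2,3\}$, and apply Lemma~\ref{lem.derivatives}(a) on the segment from the zero matrix to $G_\theta$.
Along this segment, every tuple of length $r'\leq5$ has probability $n^{-r'}e^{O(\beta)}$.
Thus, the conditional probabilities of $(K_{r+1},K_{r+2})$ are $n^{-2}(1+O(\beta))$, and integrating gives
\begin{equation}
\label{eq.expansion}
\log\big(n^r\pi_\theta(\ii)\big)=\beta\sum_{u<v}(G_\theta)_{i_ui_v}+O(\beta\varepsilon).
\end{equation}
When $\theta=0$, the error improves to $O(\beta^2/n)$, because each row of $G_*$ has sum $0$ and absolute sum $2$.
That is, $n^2c=1+O(\beta^2/n)$ and $n^2c'=e^{-\beta}+O(\beta^2/n)$.
Writing $\mathcal{U}(\theta):=\mathcal{U}(G_\theta)$, we have $\mathcal{U}'(0)=\beta(s-(1-e^{-\beta})a)$, and so
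\[
2n^2\Ent'(0)=\mathcal{U}'(0)+O(\beta^3/n)(s+a).
\]
Next, \eqref{eq.expansion} implies
\[
n^2\pi_\theta(i,j)=e^{\beta(G_\theta)_{ij}}+O(\beta\varepsilon),
\qquad
n^3\pi_\theta(i,j,k)=1+O(\beta\mu(i,j,k)).
\]
Also, $\EE[\Delta^{1,2}\Delta^{3,4}]=\frac1n\E[L(p^\top\Delta p)^2]\geq0$.
Lemmas~\ref{lem.derivatives}(b) and~\ref{lem.sums} therefore give
\[
2n^2\Ent''(\theta)\geq\mathcal{U}''(\theta)-\frac{2\beta^2}{n}\|G\one\|^2-O(\beta^3\sqrt\varepsilon)\|\Delta\|_F^2.
\]
Combining these estimates with \eqref{eq.taylor}, \eqref{eq.rowsum}, and Lemma~\ref{lem.pairing}, we get
\begin{equation}
\label{eq.transfer}
2n^2\big(\Ent(G)-\Ent(G_*)\big)\geq\mathcal{U}(G)-\mathcal{U}(G_*)-O(\sqrt\varepsilon)(\beta s+\beta^3q).
\end{equation}

To finish, we run the linear programming argument of~\cite{KY,CK} and keep its remainder.
Put $\psi(g):=e^{\beta g}-1-\beta g$.
The function $\psi(g)/g^2=\beta^2\int_0^1(1-t)e^{\beta tg}\,dt$ has derivative at least $\beta^3e^{-\beta}/6$ on $[-1,1]$, and so
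\[
\psi(g)\geq\psi(-1)g^2+\tfrac16\beta^3e^{-\beta}g^2(1+g).
\]
Summing and applying \eqref{eq.welch} gives
\[
\mathcal{U}(G)-\mathcal{U}(G_*)=\beta s+\sum_{i\neq j}\psi(g_{ij})-n\psi(-1)\geq\beta s+\tfrac16\beta^3e^{-\beta}\Lambda.
\]
Since $q\leq324\Lambda$ and $\beta\leq5000$, this dominates the error in \eqref{eq.transfer} once $n$ exceeds an absolute constant.
Hence $q=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.pairs}]
Since $\beta\theta\leq200$, Lemma~\ref{lem.derivatives}(a) shows that $\pi_\theta$ and $\pi_*$ agree up to an absolute constant factor on tuples of length at most $6$.
By Lemma~\ref{lem.orthoplex}, it follows that
\begin{equation}
\label{eq.fresh}
\pi_\theta(\ii,k)=O(1/n)\,\pi_\theta(\ii)
\quad\text{whenever $\ii$ has length at most $5$ and does not contain $k$.}
\end{equation}

For (b), we use $(G_\theta)_{ij}\leq1/2$ and $|G_\theta|\leq M$.
Lemma~\ref{lem.balance} and \eqref{eq.fresh} give $\E_{ij}(p_i-p_j)^2\leq\frac12+O(\varepsilon)$, and the claim follows from the identity
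\[
(1-p_i)(1-p_j)+p_ip_j=\tfrac12\big(1+(1-p_i-p_j)^2-(p_i-p_j)^2\big).
\]

Next, consider Lemma~\ref{lem.derivatives}(a) for a tuple $\ii$ of length $r\leq4$, and let $I$ be the set of its entries.
By \eqref{eq.fresh}, the event $K_{r+1}\notin I$ contributes $O(\varepsilon)$ to the conditional expectation of each $\Delta^{u,r+1}$.
The event $\{K_{r+1},K_{r+2}\}\not\subseteq I$ likewise contributes $O(\varepsilon)$ to that of $\Delta^{r+1,r+2}$.
Indeed, $\Delta$ has zero diagonal, so by exchangeability, we need only consider $K_{r+2}\notin I\cup\{K_{r+1}\}$, and then \eqref{eq.fresh} applies after conditioning on $K_{r+1}$.

For $\ii=(i,j)$, the remaining outcomes contribute $\Delta_{ij}\,\E_{ij}[1-p_i-p_j+2p_ip_j]=\kappa_{ij}\Delta_{ij}$, which proves~(c).
In general, they contribute $O(\sum_{x,y\in I}|\Delta_{xy}|)$, and so integrating gives
\begin{equation}
\label{eq.relative}
\pi_\theta(\ii)=\pi_*(\ii)\bigg(1+O\Big(\varepsilon+\sum_{\substack{x,y\in I\\x\neq y}}M_{xy}\Big)\bigg).
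\end{equation}
When $\theta=0$, this holds trivially for $M=|G_*|$ as well.

For (a), we sort the terms of Lemma~\ref{lem.derivatives}(b) by the number of distinct classes involved:
\[
\frac{2}{\beta^2}\Ent''(\theta)
=\sum_{i\neq j}\kappa_{ij}\pi_\theta(i,j)\Delta_{ij}^2
+\sum_{i,j,k}B_3(i,j,k)\Delta_{ij}\Delta_{ik}
+\sum_{i,j,k,l}B_4(i,j,k,l)\Delta_{ij}\Delta_{kl}.
\]
Here $B_3$ and $B_4$ vanish unless their arguments are distinct, in which case
\[
B_3(i,j,k)=4\pi_\theta(i,j,k,i)-2\pi_\theta(i,j,k),
\qquad
B_4(i,j,k,l)=\pi_\theta(i,j,k,l).
\]
By \eqref{eq.fresh} and $c'\leq c$, we have $B_r=O(c/n^{r-2})$.
By symmetry, when $\theta=0$, the function $B_r$ takes a single value $b_r$ on tuples in which every two entries form a generic pair.
Every other tuple has $\mu\geq1$.
With \eqref{eq.relative}, this shows that
\[
B_r(\ii)=b_r+O\big(c\,\mu(\ii)/n^{r-2}\big)
\qquad\text{for all }\ii\in[n]^r,\ r\in\{3,4\}.
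\]
By Lemma~\ref{lem.sums}, the error terms contribute $O(c\sqrt\varepsilon\,\|\Delta\|_F^2)$.
The constants contribute $b_3\|G\one\|^2+b_4s^2$, which is $O(c\|G\one\|^2/n)$ because $s^2\leq n\|G\one\|^2$.
\end{proof}

\section{Extreme temperatures in every dimension}
\label{sec.extreme}

In a fixed dimension, we cannot make $\varepsilon$ small, but an extreme temperature serves the same purpose.
In this section, implied constants may depend on $d$, and all estimates are uniform in $G$.

\begin{theorem}
\label{thm.extreme}
Fix $d\geq2$.
If $\beta$ is sufficiently large or sufficiently small, then each competitor is the Gram matrix of an orthoplex.
\end{theorem}

\begin{proof}
Let $G$ be a competitor.

\medskip\noindent
\textbf{Case I:} $\beta\to\infty$.
The entropy of $p$ is at least $1-\sum_kp_k^2\geq1-\max_kp_k$.
Thus, for any Gram matrix of unit vectors and any $i\neq j$,
\begin{equation}
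\label{eq.bayes}
\Ent\geq\sum_{k\neq l}\pi(k,l)\geq\frac1n\E\min\{\ell_i,\ell_j\}
=\frac2n\Phi\Big(-\sqrt{\beta(1-g_{ij})/2}\Big)
\geq e^{-\beta(1-g_{ij})/4-o(\beta)},
\end{equation}
where $\Phi$ is the standard normal distribution function.
On the other hand, $\log(1+x)\leq\sqrt x$ gives
\[
\Ent(G_*)\leq\frac1n\sum_{i\neq j}\E\sqrt{\ell_i\ell_j}\leq ne^{-\beta/4}.
\]
Hence $g_{ij}\leq o(1)$ whenever $i\neq j$.
By \eqref{eq.welch}, we have $\sum_{i\neq j}g_{ij}(1+g_{ij})\geq s\geq0$.
Each term of this sum is at most $o(1)$, so each tends to zero, and $\Lambda=o(1)$.
Lemma~\ref{lem.pairing} now supplies a pairing with $\|\Delta\|_F=o(1)$.
By Lemma~\ref{lem.derivatives}(a), we then have $\pi_\theta=(1+o(1))\pi_*$ on quadruples for all $\theta\leq200/\beta$.

Applying \eqref{eq.bayes} to $G_*$ gives $c\geq e^{-\beta/4-o(\beta)}$.
For distinct $i,j,k$, it follows that
\[
\pi_*(i,j,k)\leq\E(\ell_i\ell_j\ell_k)^{1/3}\leq e^{-\beta/3}=o(c).
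\]
So at $G_*$, each generic pair satisfies $\E_{ij}(p_i+p_j)=1-o(1)$, while Lemma~\ref{lem.balance} gives $\E_{ij}(p_i-p_j)^2\leq\frac12+o(1)$.
Together, these imply $\E_{ij}[p_ip_j]\geq\frac18-o(1)$, and therefore $\pi_\theta(i,j,j,i)\geq c/10$ for $\theta\leq200/\beta$.
Keeping only these quadruples in the last expression of Lemma~\ref{lem.derivatives}(b) gives $\Ent''(\theta)\geq\beta^2cq/20$ on this interval.
By \eqref{eq.taylor} and $a\leq\frac87q$,
\[
0\geq\Ent(G)-\Ent(G_*)\geq\beta c\Big(-\frac47+10-o(1)\Big)q,
\]
and so $q=0$.

\medskip\noindent
\textbf{Case II:} $\beta\to0$.
Let $x_i^\circ:=x_i-\frac1n\sum_jx_j$, and let $G^\circ$ be the Gram matrix of these vectors.
Translation does not change mutual information, so $\Ent(G)=\Ent(G^\circ)$.
Derivatives in $\beta$ are given by Lemma~\ref{lem.derivatives} along a ray from the zero matrix.
At $\beta=0$, the $K_u$ are independent and uniform, and since $G^\circ\one=0$, any product of entries of $G^\circ$ in which some $K_u$ occurs exactly once has mean zero.
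The first three derivatives at $\beta=0$ are therefore
\[
-\frac{\operatorname{tr}G^\circ}{2n},\qquad
\frac{\operatorname{tr}\big((G^\circ)^2\big)}{2n^2},\qquad
\frac{1}{2n^2}\sum_{i,j}(g_{ij}^\circ)^3-\frac{\operatorname{tr}\big((G^\circ)^3\big)}{n^3}.
\]
Let $\lambda_1,\ldots,\lambda_d\in[0,1]$ be the eigenvalues of $\frac1n\sum_ix_i^\circ(x_i^\circ)^\top$, whose sum is $1-s/n^2$.
The cubic Taylor polynomial of $\Ent(G)$ in $\beta$ is
\[
P(G)=\log n+\sum_{k=1}^df(\lambda_k)+\frac{\beta^3}{12n^2}\Big\|\sum_i(x_i^\circ)^{\otimes3}\Big\|^2,
\qquad
f(\lambda):=-\frac{\beta\lambda}{2}+\frac{\beta^2\lambda^2}{4}-\frac{\beta^3\lambda^3}{6}.
\]
In particular, $P(G_*)=\log n+d\,f(1/d)$.

Put $\omega:=\|G\|_F^2-2n=\|\sum_ix_ix_i^\top-2I\|_F^2$, and observe that $\|\sum_ix_i^{\otimes3}\|^2=\sum_{i,j}g_{ij}^3=\Lambda-\omega$.
Centering moves each vector by $\sqrt s/n$, so
\[
\sum_k\Big(\lambda_k-\frac1d\Big)^2\geq\frac{\omega}{2n^2}-O(s),
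\qquad
\Big\|\sum_i(x_i^\circ)^{\otimes3}\Big\|^2\geq\frac{\Lambda-\omega}{2}-O(s).
\]
For $\beta\leq1/4$, we have $f'\leq-\beta/4$ and $f''\geq\beta^2/4$ on $[0,1]$.
Expanding $f$ about $1/d$, we conclude that for small $\beta$,
\begin{equation}
\label{eq.cubic}
P(G)-P(G_*)\geq\frac{\beta s}{4n^2}+\frac{\beta^2\omega}{16n^2}+\frac{\beta^3(\Lambda-\omega)}{24n^2}-O(\beta^2s)
\geq\frac{\beta s+\beta^3\Lambda}{24n^2}.
\end{equation}

It remains to control the remainder
\[
R(G):=\Ent(G)-P(G)=\frac16\int_0^\beta(\beta-b)^3D_b(G)\,db,
\]
where $D_b(G)$ is the fourth derivative of $\Ent(G)$ in $\beta$ at $\beta=b$.
By Lemma~\ref{lem.derivatives}, $D_b(G)$ is the $\EE$-expectation of a fixed polynomial in finitely many of the $G^{u,v}$.
Hence $R=O(\beta^4)$, and \eqref{eq.cubic} gives $\Lambda=O(\beta)$.
Every off-diagonal entry of $G$ is then at most $1/8$, so we may use the pairing from Lemma~\ref{lem.pairing}.

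By Lemma~\ref{lem.derivatives}(a), the function $\theta\mapsto D_b(G_\theta)$ has second derivative $O(\|\Delta\|_F^2)$, uniformly for $b\leq1$.
Its derivative at $0$ is a linear form in $\Delta$ with bounded coefficients.
This form is invariant under the permutations that preserve the pairing, so it is a combination of $\sum_i\Delta_{ii'}=a$ and $\sum_{(i,j)\text{ generic}}\Delta_{ij}=s-a$.
Therefore,
\[
R(G)-R(G_*)=O(\beta^4)\big(s+a+\|\Delta\|_F^2\big)=O(\beta^4)(s+\Lambda).
\]
For small $\beta$, this and \eqref{eq.cubic} force $\Lambda=0$, and hence $\Delta=0$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We showed that with $2d$ classes in a high-dimensional feature space, a single configuration minimizes the noisy cross-entropy loss at all temperatures.
In this sense, the universal optimality of the orthoplex extends from pair energies to a loss in which all classes interact at once.

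We did not settle the cases with $d<d_0$ and $\tau\in[\tau_-,\tau_+]$, and the value of $d_0$ produced by our argument is enormous.
We expect the orthoplex to be optimal in these cases too, but a proof would have to handle interactions among three and four classes that are no longer negligible.

What happens for $d+2\leq n<2d$?
The results of~\cite{Alcala} for the noiseless loss and of~\cite{Zlatanov} for error probability suggest that the minimizer should vary with the temperature there.
Can the unit-norm constraint be relaxed to a bound on the average squared norm, as in training with weight decay?
The convexity in Lemma~\ref{lem.derivatives} survives this change, but our estimates use that the entries of $\Delta$ are bounded.
Finally, do other universally optimal configurations, such as the roots of $E_8$, maximize mutual information at every noise level?

\end{document}
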